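# Conditioning of the restoration problem for chopped and nodded images with several chopping amplitudes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chopped and nodded image is a second difference of the object, whose step is the chopping amplitude. Bertero, Boccacci, Di Benedetto and Robberto described the singular values of the imaging matrix for one amplitude. We extend their theorem to $r$ distinct amplitudes $K_1<\dots<K_r=K$ observed on the same $N\ge 2K$ pixels, with no boundary condition on the object. The problem reduces to amplitudes with no common factor. For these we give an arithmetic formula for the condition number, exact up to constants which depend only on $r$, and which are absolute once $N/K$ exceeds an absolute constant. For two coprime amplitudes the formula is $N^2/K^2+K^2+K_1K^3/N$. We also find the exact asymptotic constant, with an error uniform in the amplitudes, when $N$ is large compared with a length determined by them. Finally, if $N/r$ exceeds an absolute constant, the best choice of $r$ such amplitudes has condition number of order $\sqrt r+N^{2/r}$.

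## 1. Introduction

Ground-based telescopes working in the thermal infrared remove the background by chopping and nodding. Along one column of the detector, an observation with integer chopping amplitude $h$ replaces the brightness distribution $f$ by

$$(P_hf)_n=-f_{n-h}+2f_n-f_{n+h}.\tag{1}$$

These values are recorded on the *observation region* $\Omega=\{1,\dots,N\}$. The condition number $\alpha$ of the map from object to data is the ratio of its largest singular value to its smallest positive one. It measures how much noise an inversion can amplify.

For one amplitude $K$ this map was analysed by Bertero, Boccacci, Di Benedetto and Robberto [1, theorem 2.2]. It splits into $K$ second-difference matrices of unit step, and $\alpha$ grows like $q^2$, where $q=\lfloor N/K\rfloor$. The spectrum of these blocks is known very precisely, from the work of Parter [2] (see also [3]) and from the expansions of Barrera, Böttcher, Grudsky and Maximenko [4].

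One amplitude leaves a null space of dimension $2K$. The use of several amplitudes $K_1<\dots<K_r=K$ was proposed by Beckers [5], and in [1, section 6] as a remedy for the resulting artifacts. The data are then

$$(Af)_{j,n}=(P_{K_j}f)_n,\qquad 1\le j\le r,\quad n\in\Omega,\tag{2}$$

where $f$ is defined on $\bar\Omega=\{1-K,\dots,N+K\}$. We call $A=A_N$ the *imaging matrix*.

The results above do not give its conditioning. The amplitudes couple the blocks, and $A^TA$ is not a Toeplitz matrix. Periodic boundary conditions make Fourier methods available [6], but they change the problem. For first differences, Yismaw *et al* [7] show that two consecutive shifts near $\sqrt{N/2}$ minimize the number of steps needed to reach all pixels from a reference pixel. This is a statement on graph distances and does not determine singular values.

In this paper we determine the order of the condition number of (2), uniformly in $N\ge2K$ and in the amplitudes. It is not governed by the size of the Fourier symbol alone. For two coprime amplitudes of order $N$, the minima of the symbol suggest $\alpha\asymp N^2$, while the true order is $N^3$.

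The main theorem is stated in section 2 and proved in sections 3 and 4. Section 5 gives asymptotic formulae with exact constants, which contain the single-amplitude result. Section 6 treats two amplitudes and the optimal choice of $r$ amplitudes, and section 7 contains concluding remarks. An algebraic lemma is proved in the appendix.

## 2. Properties of the imaging matrix

We write $X\lesssim Y$ if $X\le CY$ with an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$. In particular, these constants do not depend on $r$. The Euclidean norm of a sequence on a set $I$ is $\|\cdot\|_I$, and the subscript is omitted when $I$ is the whole domain.

On $\mathbb C^r$ we use the Euclidean norm $|\cdot|$ and the $\ell^4$ norm $|\cdot|_4$. Products of vectors are taken componentwise, so that $|x^2|=|x|_4^2$ and $|xy|\le|x|_4|y|_4$, while $x\cdot y=\sum x_jy_j$. We put

$$k=(K_1,\dots,K_r),\qquad \kappa=|k|_4,\qquad \psi=\max_\theta\Big(\sum_j(2-2\cos K_j\theta)^2\Big)^{1/2}.$$

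The block decomposition of [1] removes a common factor of the amplitudes.

**Theorem 2.1.** *Let $d=\gcd(K_1,\dots,K_r)$ and $N=qd+N_1$, with $q\ge1$ and $0\le N_1<d$. Up to permutations of rows and columns, $A$ is a direct sum of $d$ imaging matrices with amplitudes $k/d$. Of these, $N_1$ have $q+1$ observed pixels and $d-N_1$ have $q$.*

*Proof.* Row $(j,n)$ involves only components of $f$ whose index is congruent to $n$ modulo $d$. Group the rows and columns by this residue. $\square$

**From now on we assume $d=1$.** An integer vector outside $\mathbb Zk$ is then not parallel to $k$.

**Definition 2.1.** For linearly independent $a,x\in\mathbb R^r$, with all $a_j>0$, let

$$\eta(a,x)=\min_{z\in\mathbb R}|az+x|_4^2,\quad \nu(a,x)=\min_{z\in\mathbb R}|a(az+x)|,\quad \zeta(a,x)=\operatorname{dist}\big(x^2,\operatorname{span}\{a^2,ax\}\big),$$

and $s(a,x)=\zeta+\eta^2/(\eta+\nu)$. For $m\in\mathbb Z^r\setminus\mathbb Zk$, write $\eta(m),\nu(m),\zeta(m)$ for the values at $(a,x)=(k,m)$, and define

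$$s_N(m)=\zeta(m)+\frac{\eta(m)^2}{\eta(m)+\nu(m)/N},\qquad \Lambda_N=\min\Big\{1,\ \frac{\kappa^2}{N^2},\ \inf_{m\notin\mathbb Zk}s_N(m)\Big\}.\tag{3}$$

Finally, let $\eta_*=\min\{1,\inf_{m\notin\mathbb Zk}\eta(m)\}$. For $r=1$ the infima are $+\infty$.

The quantities $\eta,\nu,\zeta$ are unchanged when $x$ is replaced by $\pm x+ca$ with $c$ real. By homogeneity,

$$s(k/N,\ \theta k-2\pi m)\asymp s_N(m)\qquad(\theta\in\mathbb R).\tag{4}$$

We denote by $t_m$ the minimizer of $|tk-m|_4$. When $\eta(m)$ is small, $2\pi t_m$ is a frequency which all the amplitudes nearly miss.

Some minor of the pair $k,m$ is a non-zero integer, so $\operatorname{dist}(m,\mathbb Rk)\ge1/|k|$ and $\eta_*>0$. Since $\nu(m)\le\kappa\sqrt{\eta(m)}$, we also have $\Lambda_N>0$.

**Lemma 2.1.** *Let $N\ge2K$ and $m\notin\mathbb Zk$. Then:*

*(i) $s_N(m)\le2\eta(m)$;*

*(ii) if $\eta(m)\ge\kappa^2/N^2$, then $s_N(m)\ge\eta(m)/2$;*

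*(iii) if $t_m$ is within $1/(2K)$ of an integer, then $s_N(m)\ge1/12$.*

*Proof.* Parts (i) and (ii) follow from $\zeta\le\eta$ and $\nu\le\kappa\sqrt\eta$. For (iii), subtract a multiple of $k$ from $m$ so that $|t_m|\le1/(2K)$. Then $|t_mK_j-m_j|\ge|m_j|/2$ for all $j$, whence $\eta\ge|m^2|/4\ge1/4$. Moreover $\nu\le|km|\le K|m^2|\le2N\eta$. Thus $s_N\ge\eta/3$. $\square$

We list the positive singular values of $A$ in increasing order, $\sigma_1\le\sigma_2\le\dots\le\sigma_{\max}$, so that $\alpha=\sigma_{\max}/\sigma_1$. Parseval's identity and the test vectors $f_n=e^{i\theta n}$ give

$$\psi\sqrt{N/(N+2K)}\le\sigma_{\max}\le\psi.\tag{5}$$

The function $(2-2\cos\theta)^2$ has mean 6 and maximum 16, so $\sqrt{6r}\le\psi\le4\sqrt r$. Hence $\sigma_{\max}\asymp\sqrt r$ for $N\ge2K$.

**Theorem 2.2.** *There is an absolute integer constant $C_0$ with the following property. Let $\gcd(K_1,\dots,K_r)=1$ and $N\ge2K$. Then the null space of $A$ is the space $L$ of affine sequences, and*

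$$r^{-1/2}\Lambda_N\lesssim\sigma_1\lesssim\Lambda_N.$$

*If $N\ge C_0K$, then*

$$\sigma_1\asymp\Lambda_N,\qquad \alpha\asymp\sqrt r\,\max\Big\{1,\ \frac{N^2}{\kappa^2},\ \sup_{m\notin\mathbb Zk}\frac1{s_N(m)}\Big\}.\tag{6}$$

Since $A$ vanishes on $L$, it suffices to prove the stated bounds for

$$\gamma_N=\inf_{f\notin L}\frac{\|Af\|}{\operatorname{dist}(f,L)}.$$

Indeed, $\gamma_N>0$ implies that the null space is $L$ and that $\sigma_1=\gamma_N$. As $A$ is real, we may use complex $f$.

## 3. The lower bound

We recover the Fourier coefficients of a windowed copy of $f$ from the data, with a small error. The first lemma then carries the estimate from the window to all of $\bar\Omega$.

**Lemma 3.1.** *Let $J\subset I$ be intervals of integers with $|J|\ge2h$ and $|I|\le\lambda|J|$, and let $I^\circ=\{n:n\pm h\in I\}$. Then*

$$\|y\|_I\le C_\lambda\big(\|y\|_J+(|I|/h)^2\|P_hy\|_{I^\circ}\big).$$

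*Proof.* Fix a residue class modulo $h$. It has $n_1\le2|I|/h$ points in $I$, and $n_2\ge\max\{2,|J|/(2h)\}$ consecutive ones in $J$. By two summations, $y$ is on this class an affine sequence plus a remainder whose norm is at most $n_1^2$ times that of $P_hy$. The norm of an affine sequence on the $n_1$ points is at most $C_\lambda$ times its norm on the $n_2$ points. This proves the inequality on each class, and we sum the squares. $\square$

We next introduce a smoothing operator. Let $\Phi_h$ be convolution with $h^{-2}(h-|n|)_+$, so that $P_h=h^2P_1\Phi_h$, and put

$$B=\kappa^{-4}\sum_jK_j^4\,\Phi_{K_j}.$$

The kernel $(b_n)$ of $B$ is even and non-negative, has sum 1, and is supported in $|n|<K$. Therefore $B$ fixes affine sequences, and $Bf$ is defined on $\{0,\dots,N+1\}$. The symbol of $\Phi_h$ is $\sin^2(h\theta/2)/(h\sin(\theta/2))^2$, so the symbol of $B$ satisfies $\hat b(\theta)\ge4/\pi^2$ for $|\theta|\le\pi/K$. Writing $(Af)_n\in\mathbb C^r$ for the data at pixel $n$, we have

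$$(P_1Bf)_n=\kappa^{-4}\,k^2\cdot(Af)_n,\qquad |(P_1Bf)_n|\le\kappa^{-2}|(Af)_n|\qquad(n\in\Omega).\tag{7}$$

Let $\theta_l=2\pi l/N$. Sums over $l$ run over the $N$ integers with $\theta_l\in(-\pi,\pi]$. The following Bessel inequality allows the window to depend on the frequency.

**Lemma 3.2.** *For $g:\Omega\to\mathbb C^r$ and $u^l\in C_c^\infty((0,1);\mathbb C^r)$,*

$$\sum_l\Big|\sum_{n\in\Omega}e^{i\theta_ln}g_n\cdot u^l(n/N)\Big|^2\lesssim N\|g\|^2\max_l\|u^l\|_{H^1}^2.$$

*Proof.* Expand $u^l(t)=\sum_{h\in\mathbb Z}c_{l,h}e^{2\pi iht}$ and put $G_l=\sum_ng_ne^{i\theta_ln}$. The inner sum equals $\sum_hc_{l,h}\cdot G_{l+h}$. By the Cauchy–Schwarz inequality, its squared modulus is

$$\lesssim\|u^l\|_{H^1}^2\sum_h\frac{|G_{l+h}|^2}{1+h^2}.$$

Now use $\sum_l|G_{l+h}|^2=N\|g\|^2$. $\square$

The next lemma, proved in the appendix, explains the form of $s$. Part (i) gives the lower bound and part (ii) the upper bound. We write $D=-i\,d/dt$. General estimates for polynomial Bézout identities are given in [8]; here we need the exact order for one family, uniformly in $r$.

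**Lemma 3.3.** *Let $a,x$ be as in definition 2.1, with $|x|_4\le M|a|_4$. Let $p(z)=(az+x)^2$ and $s=s(a,x)$. There is a constant $C_M$, depending only on $M$, for which the following hold.*

*(i) There are $U_0,U_1\in\mathbb R^r$ with $(U_0+U_1z)\cdot p(z)\equiv1$ and $|U_0|+|U_1|\le C_M/s$.*

*(ii) There is a smooth scalar function $F$ with $F(0)=1$, with $|F|+|F'|\le C_M$ on $[-2,2]$, and with*

$$\sum_j\sup_{[-2,2]}|p_j(D)F|^2\le C_Ms^2.$$

To connect this lemma with $A$, fix a frequency $\theta$ and $m\in\mathbb Z^r$. Set $a=k/N$ and $x=\theta k-2\pi m$. On sequences $e^{i\theta n}u(n/N)$, the operators $P_{K_j}$ and $B$ act by replacing $u$ with

$$\Pi_ju(t)=2u(t)-e^{ix_j}u(t+a_j)-e^{-ix_j}u(t-a_j),\qquad B^\theta u(t)=\sum_nb_ne^{i\theta n}u(t+n/N).$$

Two integrations by parts give the exact factorization

$$\Pi_j=S_j\,p_j(D),\qquad S_ju(t)=\int_{-1}^1(1-|v|)e^{ix_jv}u(t+a_jv)\,dv.\tag{8}$$

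Fix once and for all a smooth function $w$ which is supported in $[1/4,3/4]$ and equals 1 on $[1/3,2/3]$.

**Lemma 3.4.** *For each $\varepsilon>0$ there is $C_\varepsilon$, depending only on $\varepsilon$, with the following property. If $N\ge C_\varepsilon K$ and $\theta\in(-\pi,\pi]$, then*

$$w=\sum_{j=1}^r\Pi_ju_j+B^\theta u_0+\rho,\tag{9}$$

*where $u_0,\dots,u_r,\rho\in C_c^\infty(0,1)$ and, with $u=(u_1,\dots,u_r)$,*

$$\|u\|_{H^1}\le C_\varepsilon/\Lambda_N,\qquad\|u_0\|_{H^1}\lesssim1,\qquad\|\rho\|_{H^1}\le\varepsilon.$$

*Proof.* Choose $m$ so that $|x_j|\le\pi$ for all $j$, and let $M\ge1$ be a constant to be fixed. In each of three cases we define $u$ and $u_0$, and (9) defines $\rho$. All supports will lie within $4K/N$ of $[1/4,3/4]$, hence in $(0,1)$ if $N>16K$.

*Case 1: $|\theta|\le\pi/K$.* Take $u=0$ and $u_0=w/\hat b(\theta)$. The shifts in $B^\theta$ are smaller than $K/N$, so $\|\rho\|_{H^1}\lesssim K/N$.

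*Case 2: $|\theta|>\pi/K$ and $|x|_4>M|a|_4$.* Put $\omega_j=2-2\cos x_j\asymp x_j^2$. Take $u_0=0$ and $u_j=\omega_jw/|\omega|^2$. Then

$$\|u\|_{H^1}\lesssim|x|_4^{-2}\le N^2/\kappa^2\le1/\Lambda_N.$$

We have

$$\Pi_jw-\omega_jw=\cos x_j\,[2w-w(\cdot+a_j)-w(\cdot-a_j)]-i\sin x_j\,[w(\cdot+a_j)-w(\cdot-a_j)],$$

whose $H^1$ norm is $\lesssim a_j^2+a_j|x_j|$. Hence $\|\rho\|_{H^1}\lesssim(|a^2|+|ax|)/|x^2|\lesssim1/M$.

*Case 3: $|\theta|>\pi/K$ and $|x|_4\le M|a|_4$.* Here $m\notin\mathbb Zk$, because $m=hk$ would imply $|\theta|\le|\theta-2\pi h|\le\pi/K$. By lemma 3.3(i) and (4), the Bézout identity has a solution $U=(U_0,U_1)\in\mathbb R^{2r}$ with $|U|\lesssim C_M/\Lambda_N$.

We first replace $U$ by solutions which involve few amplitudes. The identity is a system of four linear equations. Consider its solutions whose coordinates are zero or have the same sign as the corresponding coordinates of $U$. After sign changes and deletion of the coordinates where $U$ vanishes, they form a polyhedron in standard form. Its vertices have at most four non-zero coordinates, and each of its points is a convex combination of vertices plus a non-negative vector. Thus there are solutions $V=(V_0,V_1)$ and convex weights $\lambda_V$ such that each $V$ involves a set $\mathcal J_V$ of at most four indices $j$, and

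$$\sum_V\lambda_V(|V_{0,j}|+|V_{1,j}|)\le|U_{0,j}|+|U_{1,j}|\qquad\text{for all }j.\tag{10}$$

Let $c_j=\int_{-1}^1(1-|v|)e^{ix_jv}dv\in[4/\pi^2,1]$ and $\tilde S_j=S_j/c_j$. The operators $\tilde S_j$ commute with each other and with $D$. They have norm at most $\pi^2/4$ on $H^1(\mathbb R)$, and $\|\tilde S_jw-w\|_{H^1}\lesssim K/N$. Define

$$u_j^V=c_j^{-1}(V_{0,j}+V_{1,j}D)\prod_{h\in\mathcal J_V\setminus\{j\}}\tilde S_h\,w.$$

By (8) and the Bézout identity,

$$\sum_j\Pi_ju_j^V=\prod_{h\in\mathcal J_V}\tilde S_h\,w.$$

There are at most four factors, so this differs from $w$ by $O(K/N)$ in $H^1$. Take $u_0=0$ and $u=\sum_V\lambda_Vu^V$. Then $\|\rho\|_{H^1}\lesssim K/N$, and (10) gives $\|u\|_{H^1}\lesssim|U|\lesssim C_M/\Lambda_N$.

It remains to choose first $M$ and then $C_\varepsilon$ large enough. $\square$

**Proposition 3.1.** *If $N/K$ exceeds a suitable absolute constant, then $\gamma_N\gtrsim\Lambda_N$.*

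*Proof.* Subtract an affine sequence from $f$ so that $(Bf)_0=(Bf)_1=0$. Two summations in (7) give

$$\|Bf\|_\Omega\le N^2\kappa^{-2}\|Af\|\le\|Af\|/\Lambda_N.$$

The kernels of $P_h$ and $B$ are even, so (9) yields

$$\sum_{n\in\Omega}e^{i\theta n}f_nw(\tfrac nN)=\sum_{n\in\Omega}e^{i\theta n}\big[(Af)_n\cdot u(\tfrac nN)+(Bf)_nu_0(\tfrac nN)+f_n\rho(\tfrac nN)\big].$$

Take $\theta=\theta_l$ and sum the squared moduli over $l$. We use Parseval's identity on the left and lemma 3.2 on the right. With $J=\mathbb Z\cap[N/3,2N/3]$, the result is

$$\|f\|_J\lesssim(C_\varepsilon+1)\|Af\|/\Lambda_N+\varepsilon\|f\|.\tag{11}$$

Since $\sum K_j^4=\kappa^4$, some $j$ satisfies $\|P_{K_j}f\|_\Omega\le K_j^2\kappa^{-2}\|Af\|$. Lemma 3.1 with $h=K_j$ gives

$$\|f\|_\Omega\lesssim\|f\|_J+N^2\kappa^{-2}\|Af\|.$$

The values outside $\Omega$ are given by $f_{n\pm K}=2f_n-f_{n\mp K}-(P_Kf)_n$, so $\|f\|\lesssim\|f\|_\Omega+\|Af\|$. Combining these bounds with (11),

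$$\|f\|\lesssim(C_\varepsilon+1)\|Af\|/\Lambda_N+\varepsilon\|f\|.$$

For a small absolute $\varepsilon$ the last term is absorbed in the left-hand side. $\square$

## 4. The upper bound and the case of short images

Let $f$ be the unit vector at $N+K$. Then $\|Af\|=1$, because only the largest amplitude reaches that point. Also $\operatorname{dist}(f,L)\ge1/\sqrt6$, because $|(P_1f)_{N+K-1}|=1$. For $f_n=n^2$ we have $\|Af\|=2\kappa^2\sqrt N$ and $\operatorname{dist}(f,L)\gtrsim N^{5/2}$. Hence, for every $N$,

$$\gamma_N\lesssim\min\{1,\kappa^2/N^2\}.\tag{12}$$

**Proposition 4.1.** *If $N/K$ exceeds a suitable absolute constant, then $\gamma_N\lesssim\Lambda_N$.*

*Proof.* We must show that $\gamma_N\lesssim s_N(m)$ for each $m\notin\mathbb Zk$. Subtract a multiple of $k$ from $m$ so that $|t_m|\le1/2$, and put $\theta=2\pi t_m$. By (12) and lemma 2.1(ii), (iii), we may assume

$$\eta(m)<\kappa^2/N^2,\qquad\pi/K<|\theta|\le\pi.$$

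Then $a=k/N$ and $x=\theta k-2\pi m$ satisfy $|x|_4\le2\pi|a|_4$. Take $F$ from lemma 3.3(ii) with $M=2\pi$, and set $f_n=e^{i\theta n}F(n/N)$. By (8), $|(Af)_{j,n}|\le\sup_{[-2,2]}|p_j(D)F|$. With (4), this gives

$$\|Af\|\lesssim\sqrt N\,s_N(m).$$

It remains to show that $\operatorname{dist}(f,L)\gtrsim\sqrt N$. From $F(0)=1$ and $|F'|\lesssim1$ we get $\|f\|_\Omega\gtrsim\sqrt N$ for large $N$. The integer $h=\lfloor\pi/|\theta|\rfloor$ satisfies $1\le h\le K$ and $\pi/2\le h|\theta|\le\pi$. Thus $2-2\cos h\theta\ge2$, and on $\Omega$

$$(P_hf)_n=(2-2\cos h\theta)f_n+O(K/N).$$

For large $N/K$ it follows that $\|P_hf\|_\Omega\gtrsim\sqrt N$. Since $P_h$ vanishes on $L$ and has norm at most 4, the claim follows. $\square$

*Proof of theorem 2.2.* Choose an integer $C_0\ge2$ such that propositions 3.1 and 4.1 hold for $N\ge C_0K$. This settles that range.

Now let $2K\le N<N'=C_0K$. By (3), $\Lambda_N\asymp\Lambda_{N'}$. It is therefore enough to prove

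$$r^{-1/2}\gamma_{N'}\lesssim\gamma_N\lesssim\gamma_{N'}.\tag{13}$$

Given $f$ on $\{1-K,\dots,N+K\}$, extend it up to $N'+K$ by requiring $(P_Kf)_n=0$ for $N<n\le N'$. Let $I=\{1,\dots,N'\}$ and $y=P_{K_j}f$. On $\{K+1,\dots,N'-K\}$ we have $P_Ky=P_{K_j}P_Kf$, whose norm is at most $4\|A_Nf\|$. Lemma 3.1 with $h=K$ and $J=\Omega$ gives

$$\|P_{K_j}f\|_I\lesssim\|P_{K_j}f\|_\Omega+\|A_Nf\|.$$

Summing the squares over $j$, we get $\|A_{N'}f\|\lesssim\sqrt r\,\|A_Nf\|$. Extension cannot decrease the distance from the affine sequences, so the first inequality in (13) follows.

Conversely, let $f$ be given on $\{1-K,\dots,N'+K\}$. Subtract an affine sequence so that $\|f\|_{\bar\Omega}\le\|A_Nf\|/\gamma_N$. Lemma 3.1 with $h=K$ and $J=\bar\Omega$ gives $\|f\|\lesssim(\gamma_N^{-1}+1)\|A_{N'}f\|$. Since $\gamma_N\lesssim1$ by (12), the second inequality in (13) follows. $\square$

## 5. Asymptotic behaviour of the singular values

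Let $T$ be the second-difference matrix of unit step on $\bar\Omega$. It has $N+2K-2$ rows, null space $L$, and singular values $\tau_1\le\dots\le\tau_{N+2K-2}$. Let $\beta_1=4.7300\ldots<\beta_2<\cdots$ be the positive roots of $\cos\beta\cosh\beta=1$.

We use the following result [4, proposition 6.1]. For fixed $l$, the $l$th smallest eigenvalue of the $n\times n$ Toeplitz matrix with symbol $(2-2\cos\theta)^2$ is $\beta_l^4(n+2)^{-4}+O_l(n^{-6})$. Applied to $TT^T$, it gives

$$\tau_l=\frac{\beta_l^2}{(N+2K)^2}\big(1+O_l(N^{-2})\big).\tag{14}$$

**Theorem 5.1.** *Let $\gcd(K_1,\dots,K_r)=1$ and $N\ge N_0:=\lceil C_0\kappa/\sqrt{\eta_*}\,\rceil$. Then, for every $l=1,\dots,N+2K-2$,*

$$0\le\frac1{\sigma_l}-\frac1{\kappa^2\tau_l}\lesssim\frac1{\eta_*}.\tag{15}$$

*Consequently,*

$$\sigma_l=\frac{\beta_l^2\kappa^2}{(N+2K)^2}\Big(1+O_l\Big(\frac{N_0^2}{N^2}\Big)\Big),\qquad \alpha=\frac{\psi N^2}{\beta_1^2\kappa^2}\Big(1+O\Big(\frac{N_0}{N}\Big)\Big),\tag{16}$$

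*with constants independent of $r$ and of the amplitudes.*

*Proof.* From $P_h=h^2\Phi_hP_1$ we get $\|Af\|\le\kappa^2\|Tf\|$. The two matrices have the same null space, so $\sigma_l\le\kappa^2\tau_l$ by the min–max principle.

For the other inequality, let $Ef$ equal $Bf$ on $\{0,\dots,N+1\}$, and continue it affinely on each side to $\bar\Omega$. Thus $P_1Ef$ vanishes outside $\Omega$. By (7), $TE=\kappa^{-2}WA$ for a matrix $W$ of norm at most 1. We claim that

$$\|f-Ef\|\lesssim\|Af\|/\eta_*.\tag{17}$$

Divide $\Omega$ into intervals $I$ with $N_0\le|I|\le2N_0$. Then $\eta_*\lesssim\kappa^2/|I|^2\le\eta_*$, so $\Lambda_{|I|}\gtrsim\eta_*$ by lemma 2.1(ii). Let $\bar I$ be $I$ enlarged by $K$ points on each side. Theorem 2.2, applied with observation region $I$, gives a decomposition on $\bar I$:

$$f=\ell+y,\qquad\ell\text{ affine},\qquad\|y\|_{\bar I}\lesssim\|Af\|_I/\eta_*.$$

On $I$ we have $f-Ef=y-By$, whose norm is at most $2\|y\|_{\bar I}$. Summing the squares over the intervals proves (17) on $\Omega$.

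For the last interval, let $I'=I\cup\{N+1,\dots,N+K\}$. The sequence $Ef-\ell$ equals $By$ on $I$. Lemma 3.1 with $h=1$, together with (7), gives

$$\|Ef-\ell\|_{I'}\lesssim\|y\|_{\bar I}+N_0^2\kappa^{-2}\|Af\|_I\lesssim\|Af\|_I/\eta_*.$$

This bounds $f-Ef=y-(Ef-\ell)$ to the right of $\Omega$. The left end is treated in the same way, and (17) is proved.

Now apply (17) to $f=A^\dagger g$, where $\dagger$ denotes the generalized inverse. This $f$ lies in $L^\perp$, and $T^\dagger T$ is the orthogonal projection onto $L^\perp$. Hence

$$\|A^\dagger-\kappa^{-2}T^\dagger WAA^\dagger\|\lesssim1/\eta_*.$$

The matrix $WAA^\dagger$ is a contraction. Weyl's inequality for singular values therefore gives the right-hand side of (15). Formulae (16) follow from (5), (14) and (15), since $\kappa^2/\eta_*\le N_0^2$ and $K\le N_0$. $\square$

**Remark 5.1.** The order of the threshold $N_0$ cannot be lowered. For $N\ge2K$, theorem 2.2 and lemma 2.1(i) give $\alpha\gtrsim\sqrt r/\eta_*$. This exceeds the main term of (16) by a factor $\gtrsim(N_0/N)^2$.

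**Remark 5.2.** For a single amplitude $K$, theorem 2.1 and (16) give $\alpha\sim4q^2/\beta_1^2$. The value $4q^2/\pi^2$ printed in [1] should be corrected accordingly; this correction already follows from [2]. For $N=128$ and $K=3$, the largest block has 45 columns and $4\cdot45^2/\beta_1^2\approx362$, which is the value computed numerically in [1].

## 6. The choice of the chopping amplitudes

For two amplitudes the infimum in (3) can be evaluated.

**Theorem 6.1.** *If $K_1<K_2=K$ are coprime and $N\ge2K$, then*

$$\alpha\asymp\frac{N^2}{K^2}+K^2+\frac{K_1K^3}{N}.\tag{18}$$

*Proof.* As $m$ runs over $\mathbb Z^2\setminus\mathbb Zk$, the number $\Delta=|K_1m_2-K_2m_1|$ runs over all positive integers. The vectors $k^2$ and $km$ span $\mathbb R^2$, so $\zeta(m)=0$. Furthermore,

$$\eta(m)\asymp\frac{\Delta^2}{K^2},\qquad\nu(m)=\frac{|\det(k^2,km)|}{|k^2|}\asymp\frac{K_1\Delta}{K}.$$

Hence

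$$\frac1{s_N(m)}=\frac1\eta+\frac\nu{N\eta^2}\asymp\frac{K^2}{\Delta^2}+\frac{K_1K^3}{N\Delta^3}.$$

The right-hand side is largest for $\Delta=1$, and theorem 2.2 gives (18). $\square$

The first term in (18) is the single-amplitude law of [1]. The second comes from frequencies which both amplitudes nearly miss. The third is an effect of the finite field, and it dominates when $N<K_1K_2$. The smallest possible order is $\alpha\asymp N$, reached precisely when $K\asymp\sqrt N$.

For general $r$, call $k$ *admissible* if its components are distinct positive integers, have greatest common divisor 1, and do not exceed $N/2$. Every admissible choice determines $f$ up to an affine sequence.

**Theorem 6.2.** *Every admissible choice of $r$ amplitudes has $\alpha\gtrsim\sqrt r+N^{2/r}$. If $N\ge8C_0r$, some admissible choice has $\alpha\lesssim\sqrt r+N^{2/r}$.*

*Proof.* The unit ball of $|\cdot|_4$ in $\mathbb R^r$ has volume $v_r=(2\Gamma(5/4))^r/\Gamma(1+r/4)$, so $v_r^{1/r}\asymp r^{-1/4}$.

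*Lower bound.* Put $\delta=\min\{\kappa/N,\sqrt{\eta_*}\}\le1$. If $N\nmid l$, then $|lk/N-m|_4\ge\delta$ for every $m\in\mathbb Z^r$. For $m\notin\mathbb Zk$ this follows from the definition of $\eta_*$, and for $m\in\mathbb Zk$ the norm is at least $\kappa/N$.

The $N$ open balls of radius $\delta/2$ centred at the points $lk/N$ of $\mathbb R^r/\mathbb Z^r$ are therefore disjoint, and each has volume $v_r(\delta/2)^r$. Hence $\delta^2\lesssim\sqrt r\,N^{-2/r}$. By lemma 2.1(i), $\Lambda_N\le\min\{1,2\delta^2\}$. Theorem 2.2 then gives

$$\alpha\gtrsim\sqrt r/\Lambda_N\gtrsim\sqrt r+N^{2/r}.$$

*Construction.* We use the Minkowski–Hlawka counting argument in its version modulo a prime (see [9]). By Bertrand's postulate there is a prime $p$ with $N/(2C_0)\le p\le N/C_0$. In particular $p\ge4r$.

Consider the vectors $g\in\mathbb F_p^r$ for which $0,\pm g_1,\dots,\pm g_r$ are all different. Their number is $\prod_{j=1}^r(p+1-2j)\ge(p/2)^r$. Under multiplication by $\mathbb F_p^*$ they form at least $2^{-r}p^{r-1}$ orbits. For each orbit, choose an integer vector of least $\ell^4$ norm whose reduction lies in the orbit. Let $k$ be the longest of the chosen vectors, and $\kappa=|k|_4$.

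The ball of radius $\kappa$ contains at most $v_r\kappa^r$ integer points with no zero coordinate. Indeed, attach to each such point the unit cube which extends from it towards the origin. These cubes lie in the ball and have disjoint interiors. Comparing with the number of orbits, we get

$$\kappa\gtrsim r^{1/4}p^{1-1/r},\qquad\text{so that}\qquad\kappa^2/N^2\gtrsim\sqrt r\,N^{-2/r}.\tag{19}$$

After sign changes and a permutation, $k$ is still shortest for its own orbit, and $0<K_1<\dots<K_r<p/2$. If $d$ divides all the $K_j$, then $k/d$ reduces to the same orbit, so $d=1$. Thus $k$ is admissible and $N\ge C_0K$. Minimality also gives

$$|lk/p-m|_4\ge\kappa/p\qquad(p\nmid l,\ m\in\mathbb Z^r).$$

Let $m\notin\mathbb Zk$, and let $l$ be an integer nearest to $pt_m$. If $p\mid l$, then $t_m$ is within $1/(2p)\le1/(2K)$ of an integer, and $s_N(m)\ge1/12$ by lemma 2.1(iii). Otherwise

$$\sqrt{\eta(m)}\ge\frac\kappa p-\frac\kappa{2p}\ge\frac\kappa N,$$

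and $s_N(m)\ge\kappa^2/(2N^2)$ by lemma 2.1(ii). Hence $\Lambda_N\gtrsim\min\{1,\kappa^2/N^2\}$. The conclusion follows from (6) and (19). $\square$

**Corollary 6.1.** *For large $N$, the least condition number over all $r$ and all admissible amplitudes is of order $(\log N/\log\log N)^{1/2}$.*

*Proof.* If $r\le\log N/\log\log N$, then $N^{2/r}\ge(\log N)^2$. Otherwise $\sqrt r$ is at least the stated quantity. For the upper bound take $r=\lceil5\log N/\log\log N\rceil$, for which $N^{2/r}\le(\log N)^{2/5}$. $\square$

## 7. Concluding remarks

With one amplitude, the condition number falls as the amplitude grows, but the null space grows with it. With several amplitudes having no common factor and $N\ge2K$, the null space has dimension two, and the conditioning is governed by the arithmetic quantity (3). For fixed $r$, a good choice of amplitudes lowers the condition number from the order $N^2$ of a single unit amplitude to the order $N^{2/r}$, and no admissible choice does better.

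We have not computed the absolute constants, and we have not treated $N<2K$. In the range $2K\le N<C_0K$ our two bounds for $\sigma_1$ differ by a factor of order $\sqrt r$. We do not know whether this factor can be removed.

## Appendix. Proof of lemma 3.3

In this appendix the implied constants may depend on $M$. Write $\eta,\nu,\zeta$ for the values at $(a,x)$, and let $\mu=|a^2|$. The vectors $a^2$ and $ax$ are linearly independent, so $\nu>0$. Gram–Schmidt orthogonalization of $a^2,ax,x^2$ gives

$$p(z)=\mu Q(z)e_1+2\nu(z-z_0)e_2+\zeta e_3,\qquad Q(z)=z^2+bz+c.\tag{A1}$$

Here $z_0,b,c$ are real, $|b|\le2M$ and $|c|\le M^2$. The real vectors $e_1,e_2,e_3$ are orthonormal, except that we set $e_3=0$ if $\zeta=0$.

Let $z_*$ be the real minimizer of $|az+x|_4$, and put

$$y=az_*+x,\qquad\delta=\sqrt{\eta/\mu},\qquad R=\delta+|z_0-z_*|.$$

Since $|y|_4\le|x|_4$, we have $|z_*|\le2M$, and so $|z_0|\le R+2M$.

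With $v=z-z_*$ we can write $p=a^2v^2+2ayv+y^2$, where $|ay|\le\mu\delta$ and $|y^2|=\mu\delta^2$. Therefore $Q=v^2+b'v+c'$ with $|b'|\le2\delta$ and $|c'|\le\delta^2$. In particular, the roots of $Q$ lie within $3\delta$ of $z_*$, and $|Q(z_0)|\le R^2$.

We record three estimates. First, $\nu\le|ay|\le\eta/\delta$ and $2\nu|z_*-z_0|\le|p(z_*)|=\eta$, so

$$\nu R\le\tfrac32\eta.\tag{A2}$$

Second, $|a_jz+x_j|\ge|a_j\operatorname{Re}z+x_j|$, so

$$|p(z)|\ge\eta\qquad(z\in\mathbb C).\tag{A3}$$

Third, the minimality of $z_*$ and the triangle inequality give $|az_0+x|_4\ge\sqrt\mu\max\{\delta,|z_0-z_*|-\delta\}$, so

$$|p(z_0)|\ge\mu R^2/9.\tag{A4}$$

*The case $\zeta\ge\eta/2$.* Here $s\asymp\zeta\asymp\eta$. For (i), take $U_0=e_3/\zeta$ and $U_1=0$. For (ii), take $F(t)=e^{iz_*t}$, for which $p(D)F=y^2F$ and $|y^2|=\eta$.

*The case $\zeta<\eta/2$.* At a root $z_1$ of $Q$, (A1) and (A3) give $\eta/2\le2\nu|z_1-z_0|\le6\nu R$. Together with (A2), this shows that $\nu R\asymp\eta$. Hence

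$$s\asymp\zeta+\eta\min\{1,R\}.\tag{A5}$$

At $z_0$, (A1) and (A3) give $\mu|Q(z_0)|\ge|p(z_0)|-\zeta\ge|p(z_0)|/2$. By (A4), $|Q(z_0)|\asymp R^2$.

To prove (i), set

$$U_0+U_1z=\frac{e_1}{\mu Q(z_0)}-\frac{(z+z_0+b)\,e_2}{2\nu Q(z_0)}.$$

Since $Q(z)-(z-z_0)(z+z_0+b)=Q(z_0)$, this solves the Bézout identity. Using $\mu R^2\ge\eta$, we find

$$|U_0|+|U_1|\lesssim\frac1{\mu R^2}+\frac{1+R}{\nu R^2}\lesssim\frac1{\eta\min\{1,R\}}.$$

If $\zeta>0$, the constant vector $e_3/\zeta$ is another solution. By (A5), the smaller of the available solutions has norm $\lesssim1/s$.

To prove (ii), suppose first that $R\ge1$. Then $s\asymp\eta$, and $F(t)=e^{iz_*t}$ works as before.

If $R<1$, then $z_0$ is bounded. Let $F$ solve

$$Q(D)F=0,\qquad F(0)=1,\qquad DF(0)=z_0.$$

The coefficients and initial data are bounded, so $|F|+|F'|\lesssim1$ on $[-2,2]$. The function $G=(D-z_0)F$ solves the same equation, with $G(0)=0$ and $DG(0)=-Q(z_0)$. Hence $|G|\lesssim R^2$ on $[-2,2]$. By (A1), $p(D)F=2\nu Ge_2+\zeta Fe_3$, and therefore

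$$\sum_j\sup_{[-2,2]}|p_j(D)F|^2\lesssim\nu^2R^4+\zeta^2\lesssim\eta^2R^2+\zeta^2\lesssim s^2.\qquad\square$$
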